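\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}

\title{Conditional Optimal Transport from Minibatches of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian OT flow matching aims to learn the conditional optimal transport (OT) map from a Gaussian to the posteriors of an inverse problem by solving assignment problems on minibatches. With independent samples, this can require batches that are exponentially large in the dimension. We show that the obstruction disappears if flow matching is iterated and the latent points of each batch are placed on a small, adaptively chosen circle. For every joint law with a bounded unknown, the resulting scheme keeps the posteriors exact. It approximates the conditional OT map with a batch size and a number of rounds that are polynomial in the dimension of the unknown and the inverse accuracy. No regularity of the posteriors is assumed. The proof rests on a sharp, dimension-free inequality which bounds the distance of a function from the convex functions by the Gaussian mean of the negative part of its Hessian. It also follows that the optimality of a generator can be tested with polynomially many evaluations.
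\end{abstract}

\section{Introduction}
In a Bayesian inverse problem, an unknown $X\in\R^m$ is observed through
\[
Y=\mathcal F(X)+\Xi\in\R^d,
\]
and the task is to sample from the posteriors $P_{X|Y=y}$. A conditional generative model does this with a map $T(y,\cdot)$ that pushes the standard Gaussian $\gamma$ forward to $P_{X|Y=y}$. Chemseddine, Hagemann, Steidl and Wald \cite{CHSW} study such models through the conditional Wasserstein distance, which satisfies
\begin{equation}\label{eq:cw}
W_{p,Y}^p(P_{Y,Z},P_{Y,X})=\E_{y\sim P_Y}\big[W_p^p(P_{Z|Y=y},P_{X|Y=y})\big].
\end{equation}
For $p=2$, it singles out one generator, the conditional OT map $T^*$. The associated flow leaves $y$ fixed and moves along straight lines, so that one Euler step samples the posterior.

To learn this flow, the authors of \cite{CHSW} follow \cite{Pooladian,Tong} and pair latent points with data by discrete OT on minibatches. They penalize transport in $y$ by a weight $\beta$, and justify the method by a limit along subsequences in which $\beta$ and the sample size tend to infinity. This leaves open whether minibatch OT can find $T^*$ in high dimensions with batches of subexponential size. For independent batches it cannot, see Example~\ref{ex:iid}.

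In this paper, we prove that it can once the batches are drawn differently. Given a generator, we fix an observation and place a batch of latent points on a small circle, whose plane is read off from a local linear fit of the generator. We re-pair these points with their images by discrete OT, add a little latent noise, and apply flow matching to obtain the next generator. Our main result, Theorem~\ref{thm:main}, implies the following.

\begin{quote}
\emph{Let $\|X\|\le1$, let $P_{Y,X}$ be otherwise arbitrary, and let $\varepsilon\in(0,1)$. Every round returns an exact posterior sampler. With batches of size $\mathrm{poly}(m/\varepsilon)$ and after $\mathrm{poly}(m/\varepsilon)$ rounds, both the generator and a single Euler step of its flow are within $\varepsilon$ of $T^*$ in $L^1(P_Y\otimes\gamma)$.}
\end{quote}

The statement refers to exact minimizers of the flow matching loss. Corollary~\ref{cor:inexact} allows an inverse polynomial error in each generator. We make no claim about the cost of training a network to that accuracy.

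The difficulty is to pass from local to global optimality. Local batches can only ensure that the Jacobian of a smoothed generator is nearly symmetric and positive semidefinite at \emph{most} points. The classical argument would now integrate along segments. But the segment between two typical Gaussian points runs through a region of exponentially small measure, about which such a statement says nothing. We replace this argument by an inequality for the projection onto the cone of convex functions.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item We prove a sharp and dimension-free inequality of Poincar\'e type for convexity in Gauss space (Theorem~\ref{thm:convex}).
\item We bound the excess transport cost of any bounded conditional generator by two local quantities, with constants polynomial in the dimension (Theorem~\ref{thm:local}). This yields an optimality test with polynomially many evaluations (Corollary~\ref{cor:test}).
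\item We introduce Bayesian OT flow matching with planar batches. We prove that its flow ODEs are well posed and that it reaches the conditional OT map at a polynomial rate (Theorem~\ref{thm:main}). It needs no relaxation parameter $\beta$, and the bounds do not depend on the dimension of $Y$.
\end{itemize}

\noindent\textbf{Related work}
Flow matching goes back to \cite{Albergo,Lipman,LGL}. Conditional OT with a rescaled cost is used in \cite{Baptista,CHSW,Kerrigan}, and the effect of minibatch OT on conditional generation is examined in \cite{Cheng}. Bo\"it\'e, Delon and Nadjahi \cite{BDN} prove that the expected minibatch plan is consistent for large batches and give rates for discrete targets, see also \cite{Jeon}. Statistical rates for estimating the posteriors themselves are obtained in \cite{Park}. We do not address that question.

Retraining a flow on its own input and output pairs is the reflow procedure of \cite{LGL}, which Liu \cite{Liu} related to OT. Hertrich, Chambolle and Delon \cite{HCD} showed that it has non-optimal fixed points, even for gradient velocity fields. They also studied the noise injection that we use. The closest work is that of Chambolle and Hertrich \cite{CH}, who alternate reflow with OT on independent batches of size $N$. They show that limit points are $N$-cyclically monotone, and obtain optimality under a gradient constraint and additional support conditions. We keep their alternation and change the batches. To our knowledge, Theorem~\ref{thm:main} is the first guarantee for minibatch OT that covers arbitrary bounded targets and is polynomial in the dimension. Removing the curl of a map by measure-preserving rearrangements is an idea of \cite{AHT}. The methods of \cite{CLP,DSB} use no minibatch OT and aim at entropic plans.

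Theorem~\ref{thm:convex} is a second-order relative of the directed Poincar\'e inequality for monotone functions in \cite{FP}. Its proof disintegrates $\gamma$ along the faces of a convex function. Such disintegrations were studied in \cite{CD}, and the idea that the pieces inherit log-concavity comes from needle and leaf decompositions \cite{Ciosmak,Klartag17}. We combine it with a convexity theorem of Chambolle, Goldman and Novaga \cite{CGN} and with the Stein kernels of Fathi \cite{Fathi}.

\medskip\noindent\textbf{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:convex} contains the inequality for convex functions, and Section~\ref{sec:local} turns it into a local criterion for optimality. In Section~\ref{sec:fm}, we describe the algorithm and state its convergence. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}
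Let $m\ge2$. Throughout, $Z,\xi,\zeta$ have the law $\gamma=\mathcal N(0,I_m)$ and are independent of each other and of $Y$. We assume that $X$ is bounded and rescale it so that $\|X\|\le1$.

We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ or $L^p(P_Y\otimes\gamma)$. The Gaussian Sobolev spaces are denoted by $H^k(\gamma)$. A matrix $B$ has symmetric part $B^s$ and skew part $B^a$. For symmetric $B$, the sum of the absolute values of its negative eigenvalues is $\tr B_-$.

For an angle $\theta\in(0,\pi/2]$, we set $Z_\theta=\cos\theta\,Z+\sin\theta\,\xi$ and use the Mehler operator
\[
U_\theta h(w)=\E\,h(\cos\theta\,w+\sin\theta\,\xi).
\]
It is a contraction on each $L^p(\gamma)$, is self-adjoint on $L^2(\gamma)$, and preserves convexity. Moreover, $\nabla U_\theta h=\cos\theta\,U_\theta\nabla h$ and
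\begin{equation}\label{eq:mehler}
\begin{aligned}
\nabla U_\theta h(w)&=\cot\theta\;\E[h(\cos\theta\,w+\sin\theta\,\xi)\,\xi],\\
\nabla^2U_\theta h(w)&=\cot^2\theta\;\E[h(\cos\theta\,w+\sin\theta\,\xi)(\xi\xi^\top-I)].
\end{aligned}
\end{equation}

A \emph{generator} is a Borel map $T:\R^d\times\R^m\to\R^m$ with $\|T\|\le1$. We denote the law of $(Y,T(Y,Z))$ by $P_T$ and call $T$ \emph{exact} if $P_T=P_{Y,X}$. The \emph{conditional OT map} $T^*$ is the exact generator for which $T^*(y,\cdot)$ is the gradient of a convex function for $P_Y$-a.e.\ $y$. It exists and is unique by Brenier's theorem and \cite[Proposition~1]{CHSW}.

A \emph{conditional coupling} is the law $\alpha$ of a triple $(Y,Z,X')$ with $(Y,Z)\sim P_Y\otimes\gamma$ and $\|X'\|\le1$. We measure its excess cost by
\[
\gap(\alpha)=\tfrac12\Big(\E\|X'-Z\|^2-W_{2,Y}^2(P_{Y,Z},P_{Y,X'})\Big),
\]
and write $\gap(T)$ if $X'=T(Y,Z)$. This is a conditional version of the Monge gap of \cite{UC}. It is the amount by which the correlation $\E\langle Z,X'\rangle$ falls short of its maximum for the given marginals. By \eqref{eq:cw} and the gluing lemma,
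\begin{equation}\label{eq:gap}
\gap(T)=\E_{y\sim P_Y}\Big[\sup_{(Z,Z')}\E\langle T(y,Z),Z'-Z\rangle\Big],
\end{equation}
where the supremum runs over all couplings of $\gamma$ with itself. In particular,
\begin{equation}\label{eq:lip}
0\le\gap(T)\le2\sqrt m,\qquad|\gap(T)-\gap(T')|\le2\sqrt m\,\|T-T'\|_2 .
\end{equation}
Thus $\sqrt m$ is the natural unit for the gap.

\section{Distance to Convex Functions}\label{sec:convex}
The convex functions $\R^m\to\R$ in $L^2(\gamma)$ form a closed convex cone $\mathcal C$. The next theorem shows that a function is close to $\mathcal C$ as soon as its Hessian is nearly positive semidefinite on average. It is proved in Appendix~\ref{app:convex}.

\begin{theorem}\label{thm:convex}
Let $f\in H^2(\gamma)$ and let $\varphi$ be its $L^2(\gamma)$-projection onto $\mathcal C$.
\begin{itemize}
\item[i)] For every $\psi\in C^2(\R^m)$ with $\|\nabla^2\psi\|\le1$,
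\[
\Big|\int(f-\varphi)\,\psi\d\gamma\Big|\le\frac12\int\tr(\nabla^2f)_-\d\gamma .
\]
\item[ii)] If $f+\frac L2\|\cdot\|^2$ is convex for some $L\ge0$, then
\[
\|f-\varphi\|_2^2\le\frac L2\int\tr(\nabla^2f)_-\d\gamma .
\]
\end{itemize}
Both bounds are equalities for $f=\psi=-\frac12\|\cdot\|^2$ and $L=1$.
\end{theorem}

\section{A Local Criterion for Conditional Optimality}\label{sec:local}
For a matrix $B$ and orthonormal vectors $u,v$, let
\[
k_{u,v}(B)=\max\{-u^\top Bu,\;v^\top B^au\},\qquad
\kappa(B)=\max_{u,v}k_{u,v}(B)=\max\{-\lambda_{\min}(B^s),\|B^a\|\}.
\]
Both functions are $1$-Lipschitz in the operator norm, and $\kappa(B)=0$ if and only if $B$ is symmetric and positive semidefinite. A maximizing pair is obtained from an eigenvector of $B^s$ or from singular vectors of $B^a$.

The linear part of a generator $T$ at scale $\theta$ is
\[
B_\theta(y,w)=\E\big[T(y,\cos\theta\,w+\sin\theta\,\xi)\,\xi^\top\big].
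\]
Bessel's inequality gives $\|B_\theta\|_F\le1$. The empirical mean $\hat B$ over $N$ independent draws of $\xi$ satisfies
\begin{equation}\label{eq:mc}
\E\|\hat B-B_\theta(y,w)\|_F^2\le m/N .
\end{equation}
We define the \emph{local defect} and the \emph{sensitivity} of $T$ by
\[
\kappa_\theta(T)=\big(\E\,\kappa(B_\theta(Y,Z))^2\big)^{1/2},\qquad
\omega_\theta(T)=\E\|T(Y,Z_\theta)-T(Y,Z)\|.
\]
Together they control the gap. The following three results are proved in Appendix~\ref{app:local}.

\begin{theorem}\label{thm:local}
For every generator $T$ and every $\theta\in(0,\pi/4]$,
\[
\gap(T)\le5\sqrt{m\,\omega_\theta(T)}+9m\sqrt{\kappa_\theta(T)/\theta^5}.
\]
Conversely, if $\gap(T)=0$, then $\kappa_\theta(T)=0$ and $\omega_\theta(T)\le\theta\sqrt m$.
\end{theorem}

In particular,
\begin{equation}\label{eq:alt}
\gap(T)\ge\delta\sqrt m\quad\Longrightarrow\quad
\omega_\theta(T)\ge\frac{\delta^2}{100}\quad\text{or}\quad
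\kappa_\theta(T)\ge\frac{\delta^2\theta^5}{324\,m}.
\end{equation}
Hence optimality can be checked without estimating a Wasserstein distance.

\begin{corollary}\label{cor:test}
For $\delta\in(0,1)$, there is a test which uses $\mathrm{poly}(m/\delta)$ samples of $Y$ and evaluations of a generator $T$ and has the following property. With probability at least $2/3$, it accepts if $\gap(T)=0$ and rejects if $\gap(T)\ge\delta\sqrt m$.
\end{corollary}

A small gap also forces closeness to the OT map. Square-root estimates of this kind are familiar from the stability theory of OT, see \cite{Ruan} and the references therein. We need one with an explicit dependence on $m$.

\begin{lemma}\label{lem:map}
If $(Y,Z,X')\sim\alpha$ is a conditional coupling with $P_{Y,X'}=P_{Y,X}$, then
\[
\E\|X'-T^*(Y,Z)\|\le6\big(\sqrt m\,\gap(\alpha)\big)^{1/2}.
\]
\end{lemma}

\section{Bayesian OT Flow Matching with Planar Batches}\label{sec:fm}
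We first illustrate why independent batches fail. The first part of the example is a standard observation.

\begin{example}\label{ex:iid}
Let $X$ be uniform on the unit sphere and independent of $Y$. Then $T^*(y,z)=z/\|z\|$, and the optimal correlation is $\E\|Z\|\sim\sqrt m$.

Suppose that $N$ data points are matched to $N$ independent latent points by any rule, for instance by the relaxed cost of \cite{CHSW} with any $\beta$. The correlation is then at most $\E\max_j\langle z_j,X\rangle\le\sqrt{2\log N}$. Reaching a fixed fraction of the optimum requires $N\ge e^{cm}$ for some $c>0$.

Independent batches also fail to detect a bad generator. Let $m$ be even, let $Q$ rotate $m/2$ orthogonal planes by $\pi/3$, and let $T(z)=Qz/\|z\|$. This generator is exact, has gap $\frac12\E\|Z\|$, and its linear interpolations are injective. For $i\ne j$, the variable $\langle T(z_i),z_j\rangle$ is standard normal and independent of $z_i$. It exceeds $\langle T(z_i),z_i\rangle=\|z_i\|/2$ with probability at most $\E e^{-\|Z\|^2/8}=(4/5)^{m/2}$. So discrete OT leaves the batch $(z_i,T(z_i))_{i\le N}$ unchanged with probability at least $1-N^2(4/5)^{m/2}$.
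\end{example}

\noindent\textbf{Flow Matching with Latent Noise}
Let $(Y,Z,X')$ be a conditional coupling, independent of $\zeta$. For $\eta\in(0,\pi/2]$, set $Z^+=\cos\eta\,Z+\sin\eta\,\zeta$ and $X_t=(1-t)Z^++tX'$. Let $\alpha$ be the law of $(Y,Z^+,X')$. The Bayesian flow matching loss
\[
L_\alpha(v)=\int_0^1\E\big\|v_t(Y,X_t)-(X'-Z^+)\big\|^2\d t
\]
is minimized by $v_t(y,x)=\E[X'-Z^+\mid Y=y,X_t=x]$. We consider the flow ODE
\begin{equation}\label{eq:ode}
\partial_t\Phi_t(y,z)=v_t(y,\Phi_t(y,z)),\qquad\Phi_0(y,z)=z .
\end{equation}
The next lemma is a conditional form of facts from \cite{HCD,LGL}.

\begin{lemma}\label{lem:flow}
For a.e.\ $(y,z)$, the ODE \eqref{eq:ode} has a unique solution on $[0,1)$, and $\Phi_1=\lim_{t\to1}\Phi_t$ exists. The map $\Phi_1$ is a generator with $P_{\Phi_1}=P_{Y,X'}$. With the non-straightness $S(\Phi)=\int_0^1\|\partial_t\Phi_t-(\Phi_1-\Phi_0)\|_2^2\d t$, it holds
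\[
\gap(\Phi_1)=\gap(\alpha)-\tfrac12L_\alpha(v)-\tfrac12S(\Phi).
\]
\end{lemma}

The case $X'=X$, $\eta=\pi/2$ is called random Bayesian flow matching in \cite{CHSW}. It uses only joint samples and provides an exact generator from which we can start.

\medskip\noindent\textbf{Planar Batches}
For orthonormal $u,v$, the rotation of their plane by the angle $s$ is
\[
Q_s=I+(\cos s-1)(uu^\top+vv^\top)+\sin s\,(vu^\top-uv^\top).
\]
For even $N$, let $\mathcal D_{u,v}$ be the dihedral group with $N$ elements generated by $Q_{4\pi/N}$ and the reflection $I-2uu^\top$. One \emph{round} with parameters $\theta,\eta,N$ turns a generator $T$ into a generator $T^+$ as follows. All draws are independent, and ties are broken by a Borel rule.
\begin{enumerate}
\item \emph{Anchor.} Draw $y\sim P_Y$ and $w\sim\gamma$. Write $z(\xi)=\cos\theta\,w+\sin\theta\,\xi$.
\item \emph{Probing.} Draw $\xi_1,\dots,\xi_N\sim\gamma$ and form the $N$ pairs $(z(\xi_i),T(y,z(\xi_i)))$. Compute $\hat B=\frac1N\sum_iT(y,z(\xi_i))\,\xi_i^\top$ and choose $u,v$ maximizing $k_{u,v}(\hat B)$.
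\item \emph{Minibatch OT.} Draw $\xi\sim\gamma$. For $G\in\mathcal D_{u,v}$, set $z_G=z(G\xi)$ and $x_G=T(y,z_G)$. Form $N$ further pairs by an optimal assignment between $(z_G)$ and $(x_G)$ for the quadratic cost.
\item \emph{Noise.} Pick one of the $2N$ pairs $(z,x)$ uniformly and set $z^+=\cos\eta\,z+\sin\eta\,\zeta$. Let $\alpha$ be the law of the training sample $(y,z^+,x)$.
\item \emph{Flow matching.} Minimize $L_\alpha$ and set $T^+=\Phi_1$.
\end{enumerate}
The points $z_G$ lie on a circle. They share the observation $y$, so that no mass moves in the $Y$-component. Minibatch OT turns the local defect into a decrease of the cost, and flow matching does the same for the sensitivity.

\begin{proposition}\label{prop:round}
Let $\theta\in(0,\pi/4]$ be an integer multiple of $\eta$ and let $N\ge80$ be even. Then $P_{T^+}=P_T$ and $\gap(\alpha)\le\gap(T)+\frac12\eta^2\sqrt m$. Furthermore,
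\[
\gap(T^+)\le\gap(T)-\frac{\theta}{32}\,\kappa_\theta(T)^2-\frac{\eta^2}{22\,\theta}\,\omega_\theta(T)
+\frac{\eta^2\sqrt m}{2}+\frac{\theta m}{N}.
\]
\end{proposition}

Combining this with Theorem~\ref{thm:local} gives our main result. The proofs for this section are in Appendix~\ref{app:fm}.

\begin{theorem}\label{thm:main}
Let $P_{Y,X}$ be any law with $\|X\|\le1$. Let $\delta\in(0,1)$, let $q\ge4400\sqrt m/\delta^2$ be an integer, and choose
\[
\theta=q^{-1},\qquad\eta=q^{-8},\qquad N\ge q^{16}\ \text{even}.
\]
Let $T_0$ be any exact generator and $T_{k+1}=T_k^+$. Denote the velocity field and the flow of this round by $v^k$ and $\Phi^k$. Then every $T_k$ is exact, and the following holds for all $k\ge2q^{16}$.
\begin{itemize}
\item[i)] The cost is nearly optimal: $\gap(T_k)\le2\delta\sqrt m$.
\item[ii)] The generator is close to the conditional OT map: $\|T_k-T^*\|_1\le9\sqrt{\delta m}$.
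\item[iii)] The flow is nearly straight: $S(\Phi^k)\le4\delta\sqrt m$. The single Euler step $E_k(y,z)=z+v_0^k(y,z)$ satisfies
\[
W_{1,Y}(P_{E_k},P_{Y,X})\le\|E_k-T^*\|_1\le9\sqrt{\delta m}.
\]
\end{itemize}
\end{theorem}

Errors in the generators accumulate only additively.

\begin{corollary}\label{cor:inexact}
With the same parameters, let $T_0,T_1,\dots$ be any generators with $\|T_{k+1}-T_k^+\|_2\le\varepsilon\le q^{-16}/8$ for all $k$. Then $\gap(T_k)\le2\delta\sqrt m$ for $k\ge2q^{16}$, and
\[
W_{2,Y}(P_{T_k},P_{Y,X})\le W_{2,Y}(P_{T_0},P_{Y,X})+k\varepsilon .
\]
\end{corollary}

\begin{remark}
The proof of Theorem~\ref{thm:main} shows that $\gap(T_{k+1})\le\max\{\gap(T_k),2\delta\sqrt m\}$ in every round. Running the scheme successively for $\delta=\frac12,\frac14,\dots$ therefore gives a sequence of exact generators which converges as a whole to $T^*$ in $L^1(P_Y\otimes\gamma)$.
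\end{remark}

\section{Conclusions}
The exponential batch size in OT flow matching comes from the use of independent batches. Assignment problems on small circles, alternated with flow matching, reach the conditional OT map with polynomial batch size in polynomially many rounds. The reason is that, for a Gaussian latent, local optimality on average implies global optimality with a polynomial loss.

Our bounds are far from practical. For the gap $2\delta\sqrt m$, both the batch size and the number of rounds are of order $m^8\delta^{-32}$. We have not optimized these exponents and report no experiments. Natural next questions are the true rate, the treatment of non-Gaussian latents, and the combination with statistical bounds for the regression step.

\appendix

\section{Proofs of Section \ref{sec:convex}}\label{app:convex}
We use three known results.
\begin{itemize}
\item[(A)] \emph{Convexity of minimizers} \cite{CGN}. Let $\chi:\R^m\to\R$ be strongly convex with Lipschitz gradient, let $\varphi\in\mathcal C$ and $h>0$. Then the minimizer over $u\in H^1(\gamma)$ of $\int\big(\chi(\nabla u)+\frac1{2h}(u-\varphi)^2\big)\d\gamma$ is convex.

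\item[(B)] \emph{Generalized geodesics} \cite[Sections 9.2--9.4]{AGS}. Let $\nu,\rho_0,\rho_1\in\mathcal P_2(\R^m)$. There are random vectors $V,Z_0,Z_1$ with these laws such that $(V,Z_0)$ and $(V,Z_1)$ are optimal couplings, and the law $\rho_{1/2}$ of $\frac12(Z_0+Z_1)$ satisfies
\[
\KL(\rho_{1/2}|\gamma)\le\tfrac12\KL(\rho_0|\gamma)+\tfrac12\KL(\rho_1|\gamma)-\tfrac18\E\|Z_1-Z_0\|^2 .
\]
For $\nu$ of finite entropy, this is the $1$-convexity of $\KL(\cdot|\gamma)$ along generalized geodesics with base $\nu$. For general $\nu$, approximate the base in $W_2$ and take a weak limit of the triples. Optimality is preserved, $\KL$ is lower semicontinuous, and the last term converges because $\rho_0,\rho_1$ are fixed.

\item[(C)] \emph{Stein kernels} \cite[Section 2]{Fathi}, based on \cite{Klartag14}. Let $\mu$ be a probability measure with mean $b$ and smooth density proportional to $e^{-\Lambda}$, where $\nabla^2\Lambda\succeq\lambda I$ for some $\lambda>0$. Then there is a field of symmetric matrices $0\preceq\tau\preceq\lambda^{-1}I$ with
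\[
\int\langle\nabla f(z),z-b\rangle\d\mu(z)=\int\tr(\tau\nabla^2f)\d\mu\qquad\text{for all }f\in C_c^\infty(\R^m).
\]
\end{itemize}

For $\varphi\in\mathcal C\cap H^1(\gamma)$, let $\nu=(\nabla\varphi)_\sharp\gamma$. Let $\mu_x$ be the conditional law of $Z$ given $\nabla\varphi(Z)=x$, and let $b(x)$ be its mean. For $\nu$-a.e.\ $x$, the measure $\mu_x$ is concentrated on the closed convex set
\[
\partial\varphi^*(x)=\operatorname{argmax}_z\{\langle x,z\rangle-\varphi(z)\}.
\]
Hence $b(x)\in\partial\varphi^*(x)$, and $b\in L^2(\nu)$ by Jensen's inequality.

\begin{lemma}\label{lem:faces}
For every $\varphi\in\mathcal C\cap H^1(\gamma)$ and $f\in C_c^\infty(\R^m)$,
\[
\E\big\langle\nabla f(Z),Z-b(\nabla\varphi(Z))\big\rangle\ge-\int\tr(\nabla^2f)_-\d\gamma .
\]
\end{lemma}

\begin{proof}
Fix $t>0$ and set $c_w(z)=\|z-w\|^2/(2t)$ and $\Lambda_x(w)=-\log\int e^{-c_w}\d\mu_x$. The measure $\mu_x^t=\mu_x*\mathcal N(0,tI)$ has a smooth density proportional to $e^{-\Lambda_x}$. We first show that
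\begin{equation}\label{eq:slc}
\nabla^2\Lambda_x\succeq(1+t)^{-1}I\qquad\text{for $\nu$-a.e.\ }x .
\end{equation}

Let $A$ be a Borel set with $\nu(A)>0$ and let $\nu_A=\nu(\cdot\,|A)$. Since $0\le\Lambda_x(w)\le\int c_w\d\mu_x$, the quantity $J(w)=\int\Lambda_x(w)\d\nu_A(x)-\log\nu(A)$ is finite. Define $\rho^w$ by
\[
\frac{\mathrm d\rho^w}{\mathrm d\gamma}(z)=\frac{1_A(\nabla\varphi(z))}{\nu(A)}\exp\big(\Lambda_{\nabla\varphi(z)}(w)-c_w(z)\big).
\]
This is a probability measure with $(\nabla\varphi)_\sharp\rho^w=\nu_A$. Every $\rho\ll\gamma$ with $(\nabla\varphi)_\sharp\rho=\nu_A$ satisfies
\begin{equation}\label{eq:gibbs}
\KL(\rho|\gamma)+\int c_w\d\rho=\KL(\rho|\rho^w)+J(w)\ge J(w),
\end{equation}
with equality for $\rho=\rho^w$. In particular, $\rho^w$ has finite entropy and finite second moment.

Given $w_0,w_1\in\R^m$, apply (B) to $\nu_A,\rho^{w_0},\rho^{w_1}$, and denote midpoints by the index $1/2$. Uniqueness in Brenier's theorem gives $V=\nabla\varphi(Z_0)=\nabla\varphi(Z_1)$. Thus $Z_0$, $Z_1$ and hence $Z_{1/2}$ lie in $\partial\varphi^*(V)$. Since $\rho_{1/2}\ll\gamma$, the function $\varphi$ is a.s.\ differentiable at $Z_{1/2}$, so that $\nabla\varphi(Z_{1/2})=V$. Therefore \eqref{eq:gibbs} applies to $\rho_{1/2}$. With $D=Z_1-Z_0$ and $e=w_1-w_0$, we obtain
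\begin{align*}
J(w_{1/2})&\le\KL(\rho_{1/2}|\gamma)+\E\,c_{w_{1/2}}(Z_{1/2})\\
&\le\frac{J(w_0)+J(w_1)}2-\frac18\E\Big[\|D\|^2+\frac{\|D-e\|^2}t\Big]
\le\frac{J(w_0)+J(w_1)}2-\frac{\|e\|^2}{8(1+t)} .
\end{align*}
As $A$ is arbitrary, the same inequality holds with $\Lambda_x$ in place of $J$, for $\nu$-a.e.\ $x$ and all rational $w_0,w_1$. Since $\Lambda_x$ is smooth, this proves \eqref{eq:slc}.

Now (C) yields, for $\nu$-a.e.\ $x$,
\[
\int\langle\nabla f(z),z-b(x)\rangle\d\mu_x^t(z)\ge-(1+t)\int\tr(\nabla^2f)_-\d\mu_x^t .
\]
Both integrands are bounded and continuous. We let $t\to0$ and integrate with respect to $\nu$.
\end{proof}

From now on, $\varphi$ is the projection of $f$ onto $\mathcal C$ and $g=\varphi-f$. The projection is characterized by $\varphi\in\mathcal C$ and
\begin{equation}\label{eq:proj}
\int g\varphi\d\gamma=0,\qquad\int g\psi\d\gamma\ge0\quad\text{for all }\psi\in\mathcal C .
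\end{equation}
In particular, $\int g\d\gamma=0$. The first two steps of the next proof follow a classical principle \cite{Brezis}: a convex energy whose flow preserves a closed convex set does not increase under the projection onto that set.

\begin{lemma}\label{lem:proj}
If $f\in H^1(\gamma)$, then $\varphi\in H^1(\gamma)$ and $\int\langle\nabla g,b(\nabla\varphi)\rangle\d\gamma\le0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Since $U_\theta\varphi\in\mathcal C$, relation \eqref{eq:proj} gives $\int(\varphi-f)(I-U_\theta)\varphi\d\gamma\le0$. The Cauchy--Schwarz inequality for the nonnegative operator $I-U_\theta$ implies
\[
\int\varphi\,(I-U_\theta)\varphi\d\gamma\le\int f\,(I-U_\theta)f\d\gamma .
\]
We divide by $1-\cos\theta$ and let $\theta\to0$ in the Hermite expansion. This gives $\varphi\in H^1(\gamma)$.

\emph{Step 2.} We claim that every convex $\chi$ with Lipschitz gradient satisfies
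\begin{equation}\label{eq:chi}
\int\langle\nabla g,\nabla\chi(\nabla\varphi)\rangle\d\gamma\le0 .
\end{equation}
By adding a small multiple of $\|\cdot\|^2$, we may assume that $\chi$ is strongly convex. Let $u_h\in\mathcal C$ be the minimizer in (A). Its Euler--Lagrange equation, tested with $g$, and \eqref{eq:proj} give
\[
\int\langle\nabla g,\nabla\chi(\nabla u_h)\rangle\d\gamma=-\frac1h\int g\,(u_h-\varphi)\d\gamma\le0 .
\]
By minimality, $\int\chi(\nabla u_h)\d\gamma+\frac1{2h}\|u_h-\varphi\|_2^2\le\int\chi(\nabla\varphi)\d\gamma$. Hence $u_h\to\varphi$ weakly in $H^1(\gamma)$ as $h\to0$. The same inequality and the strong convexity of $\chi$ make the convergence strong, and \eqref{eq:chi} follows.

\emph{Step 3.} We approximate $b$ by gradients of such functions. Let $s\in C_c^\infty(\R^m;\R^m)$ and $r>0$. Choose $K\ge0$ such that $x\mapsto\langle s(x),z\rangle+\frac K2\|x\|^2$ is convex whenever $\|z\|\le r$. For $\varepsilon>0$, the function
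\[
\chi_\varepsilon(x)=\max_{\|z\|\le r}\Big\{\langle x+\varepsilon s(x),z\rangle-\varphi(z)-\frac\varepsilon2\|z\|^2\Big\}+\frac{\varepsilon K}2\|x\|^2
\]
is then convex. The maximizer $z_\varepsilon(x)$ is unique, bounded and Lipschitz in $x$. Therefore $\nabla\chi_\varepsilon(x)=(I+\varepsilon\nabla s(x))^\top z_\varepsilon(x)+\varepsilon Kx$ is Lipschitz.

Let $\Pi_{r,x}$ be the projection onto the compact convex set $\operatorname{argmax}_{\|z\|\le r}\{\langle x,z\rangle-\varphi(z)\}$. The point $z_\varepsilon(x)$ maximizes $\langle x,z\rangle-\varphi(z)-\frac\varepsilon2\|z-s(x)\|^2$ over the ball, and so it converges to $\Pi_{r,x}s(x)$ as $\varepsilon\to0$. By \eqref{eq:chi} and dominated convergence,
\[
\int\langle\nabla g,\Pi_{r,\nabla\varphi}\,s(\nabla\varphi)\rangle\d\gamma\le0 .
\]
Projections are $1$-Lipschitz, so we may let $s\to b$ in $L^2(\nu)$. If $\|b(x)\|\le r$, then $\Pi_{r,x}b(x)=b(x)$, because $b(x)\in\partial\varphi^*(x)$. Otherwise $\|\Pi_{r,x}b(x)\|\le r<\|b(x)\|$. Dominated convergence for $r\to\infty$ finishes the proof.
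\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
We first show that
\begin{equation}\label{eq:key}
\int g(z)\|z\|^2\d\gamma(z)\le\int\tr(\nabla^2f)_-\d\gamma .
\end{equation}
Both sides are continuous in $f\in H^2(\gamma)$, so we may assume $f\in C_c^\infty(\R^m)$. Let $\bar Z=b(\nabla\varphi(Z))=\E[Z\mid\nabla\varphi(Z)]$, and note that $\E\langle\nabla\varphi(Z),Z-\bar Z\rangle=0$. Gaussian integration by parts, $\int g\d\gamma=0$ and Lemma~\ref{lem:proj} give
\[
\E\big[g(Z)\|Z\|^2\big]=\E\langle\nabla g(Z),Z\rangle\le\E\langle\nabla g(Z),Z-\bar Z\rangle=-\E\langle\nabla f(Z),Z-\bar Z\rangle .
\]
Now \eqref{eq:key} follows from Lemma~\ref{lem:faces}.

For i), we apply \eqref{eq:proj} to the convex functions $\frac12\|\cdot\|^2\pm\psi$ and use \eqref{eq:key}. For ii), we do the same with $f+\frac L2\|\cdot\|^2$ and use $\int gf\d\gamma=-\|g\|_2^2$.

Finally, let $f=-\frac12\|\cdot\|^2$. The constant $\varphi=-m/2$ satisfies \eqref{eq:proj}, since $\int(\|z\|^2-m)\psi(z)\d\gamma(z)$ is the Gaussian integral of the nonnegative measure $\Delta\psi$ for $\psi\in\mathcal C$. Both sides of i) and ii) then equal $m/2$.
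\end{proof}

\section{Proofs of Section \ref{sec:local}}\label{app:local}
\begin{proof}[Proof of Theorem \ref{thm:local}]
By \eqref{eq:gap} and Jensen's inequality, it suffices to consider a fixed $y$, which we omit. We abbreviate $U=U_\theta$, $a=\cos\theta$, $\omega=\omega_\theta(T)$ and $\kappa=\kappa_\theta(T)$. Note that $a^2\ge1/2$, $\cot\theta\le1/\theta$ and $\kappa\le1$.

\emph{Step 1: removing the curl.} The field $F=UT$ has Jacobian $\nabla F=\cot\theta\,B_\theta$ by \eqref{eq:mehler}. Hence
\[
\int\|(\nabla F)^a\|_F^2\d\gamma\le\frac{m\kappa^2}{\theta^2},\qquad
\int\tr\big((\nabla F)^s\big)_-\d\gamma\le\frac{m\kappa}\theta .
\]
Let $\nabla^*F=\langle z,F\rangle-\operatorname{div}F$ be the adjoint of the gradient in $L^2(\gamma)$. Let $f\in H^2(\gamma)$ be the mean-zero solution of $\nabla^*\nabla f=\nabla^*F$, and set $r=F-\nabla f\in H^1(\gamma)$. Since $\nabla^*r=0$, the field $r$ is orthogonal to $\nabla f$. With the Poincar\'e inequality we get $\|f\|_2\le\|\nabla f\|_2\le\|F\|_2\le1$.

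The standard identity $\|\nabla^*r\|_2^2=\|r\|_2^2+\int\tr\big((\nabla r)^2\big)\d\gamma$ and $(\nabla r)^a=(\nabla F)^a$ imply
\[
\|r\|_2^2+\int\|(\nabla r)^s\|_F^2\d\gamma=\int\|(\nabla F)^a\|_F^2\d\gamma\le\frac{m\kappa^2}{\theta^2}.
\]
We have $\nabla^2f=(\nabla F)^s-(\nabla r)^s$, and $\tr(A-B)_-\le\tr A_-+\sqrt m\,\|B\|_F$ for symmetric matrices. Therefore $\int\tr(\nabla^2f)_-\d\gamma\le2m\kappa/\theta$.

\emph{Step 2: convexification.} Let $\varphi$ be the projection of $f$ onto $\mathcal C$ and let $h=U(\varphi-f)$. Since $0\in\mathcal C$, we have $\|h\|_2\le\|f\|_2\le1$. If $|\psi|\le1$, then $\|\nabla^2U\psi\|\le\theta^{-2}$ by \eqref{eq:mehler}, because $\E|\langle\xi,e\rangle^2-1|\le1$ for unit vectors $e$. Thus Theorem~\ref{thm:convex}~i) gives
\[
\|h\|_1=\sup_{|\psi|\le1}\int(\varphi-f)\,U\psi\d\gamma\le\frac{m\kappa}{\theta^3},
\qquad
\|h\|_{4/3}\le\|h\|_1^{1/2}\|h\|_2^{1/2}\le\Big(\frac{m\kappa}{\theta^3}\Big)^{1/2}.
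\]

\emph{Step 3: the gap.} From $U^3T=U^2\nabla f+U^2r$ and $U^2\nabla f=a^{-2}\nabla U^2f$, we obtain
\[
T=a^{-2}\nabla U^2\varphi-a^{-2}\nabla Uh+U^2r+(T-U^3T).
\]
Let $(Z,Z')$ be a coupling of $\gamma$ with itself, independent of $\xi$, and let $D=Z'-Z$. Then $\E\|D\|^2\le4m$ and $\E\langle\xi,D\rangle^4=3\E\|D\|^4\le144m^2$. We estimate the four terms in turn.

Since $U^2\varphi$ is convex, $\E\langle\nabla U^2\varphi(Z),D\rangle\le\E\,U^2\varphi(Z')-\E\,U^2\varphi(Z)=0$. By \eqref{eq:mehler} and H\"older's inequality,
\[
a^{-2}\big|\E\langle\nabla Uh(Z),D\rangle\big|=a^{-2}\cot\theta\,\big|\E[h(Z_\theta)\langle\xi,D\rangle]\big|
\le\frac2\theta\,\|h\|_{4/3}\sqrt{12m}\le4\sqrt3\,m\sqrt{\kappa/\theta^5}.
\]
The third term contributes at most $2\sqrt m\,\|r\|_2\le2m\kappa/\theta\le2m\sqrt{\kappa/\theta^5}$. For the fourth, we use $\|T-U^3T\|_1\le3\|T-UT\|_1\le3\omega$ and $\|T-U^3T\|_\infty\le2$. It contributes at most $2\sqrt{6m\omega}$. Since $4\sqrt3+2\le9$ and $2\sqrt6\le5$, the first claim follows from \eqref{eq:gap}.

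\emph{Converse.} If $\gap(T)=0$, then $T$ is the gradient of a convex function, and so is $F=U_\beta T$ for every $\beta\in(0,\pi/4]$. The choice $\beta=\theta$ shows that $\kappa_\theta(T)=0$. The derivative $\partial_sZ_s$ is standard normal and independent of $Z_s$. Hence
\[
\omega_\theta(F)\le\theta\int\|\nabla F\|_F\d\gamma\le\theta\int\tr\nabla F\d\gamma=\theta\,\E\langle Z,F(Z)\rangle\le\theta\sqrt m .
\]
Letting $\beta\to0$ gives the bound for $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
Take $\theta=\delta^2/(200\sqrt m)$. If $\gap(T)=0$, then $\omega_\theta(T)\le\delta^2/200$ and $\kappa_\theta(T)=0$. If $\gap(T)\ge\delta\sqrt m$, then \eqref{eq:alt} applies. So it suffices to estimate both quantities to accuracy $1/\mathrm{poly}(m/\delta)$. By \eqref{eq:mc}, $\kappa_\theta(T)$ differs from $(\E\min\{\kappa(\hat B),1\}^2)^{1/2}$ by at most $\sqrt{m/N}$. The latter expectation and $\omega_\theta(T)$ are means of random variables in $[0,2]$, each of which can be sampled with at most $N$ evaluations of $T$. Hoeffding's inequality gives the claim.
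\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:map}]
By Jensen's inequality, we may fix $y$. Write $T^*=\nabla\varphi$ with $\varphi$ convex and $1$-Lipschitz, and set $e=X'-T^*(Z)$ and $\Gamma=\gap(\alpha)$. Take $\xi$ independent of $(Z,X')$ and $\beta\in(0,\pi/2]$. The Fenchel--Young inequality $\langle X',Z_\beta\rangle\le\varphi(Z_\beta)+\varphi^*(X')$ can be written as
\[
\langle e,Z_\beta-Z\rangle\le\big[\varphi(Z)+\varphi^*(X')-\langle Z,X'\rangle\big]
+\big[\varphi(Z_\beta)-\varphi(Z)-\langle\nabla\varphi(Z),Z_\beta-Z\rangle\big].
\]
Both brackets are nonnegative. Their means are $\Gamma$ and $(1-\cos\beta)\E\langle T^*(Z),Z\rangle\le(1-\cos\beta)\sqrt m$.

The left-hand side has mean $(1-\cos\beta)\Gamma\ge0$, so the mean of its positive part is at least half the mean of its absolute value. Given $(Z,X')$, it is Gaussian with standard deviation $\sin\beta\,\|e\|$. Consequently,
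\[
\frac{\sin\beta}{\sqrt{2\pi}}\,\E\|e\|\le\Gamma+(1-\cos\beta)\sqrt m .
\]
If $0<\Gamma\le\sqrt m$, choose $1-\cos\beta=\Gamma/\sqrt m$ and use $\sin^2\beta\ge1-\cos\beta$ and $2\sqrt{2\pi}\le6$. If $\Gamma=0$, let $\beta\to0$. If $\Gamma>\sqrt m$, the claim follows from $\|e\|\le2$.
\end{proof}

\section{Proofs of Section \ref{sec:fm}}\label{app:fm}
\begin{proof}[Proof of Lemma \ref{lem:flow}]
We condition on $Y=y$. Let $A_t=(1-t)\cos\eta\,Z+tX'$, and let $p_t$ be the density of $\mathcal N(0,(1-t)^2\sin^2\eta\,I)$. For $t<1$, the vector $X_t$ has the positive density $\rho_t(x)=\E\,p_t(x-A_t)$, and
\[
\rho_t(x)\,v_t(y,x)=\E\Big[\Big(X'-\cos\eta\,Z-\frac{x-A_t}{1-t}\Big)p_t(x-A_t)\Big].
\]
Thus $v$ is Borel measurable, and smooth in $(t,x)\in[0,1)\times\R^m$. The pair $(\rho_t,v_t)$ solves the continuity equation, and $\int_0^1\E\|v_t(y,X_t)\|^2\d t\le\E\|X'-Z^+\|^2<\infty$. By \cite[Proposition 8.1.8]{AGS}, applied on compact subintervals of $[0,1)$, the ODE has a unique solution for $\gamma$-a.e.\ $z$, and $\Phi_t(y,\cdot)_\sharp\gamma$ has the density $\rho_t$. Since the energy is finite, $\Phi_t$ converges a.e.\ and in $L^2$ as $t\to1$. Hence $P_{\Phi_1}=P_{Y,X'}$.

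Averaging over $Y$ and using the Pythagorean identity twice, we get
\[
\|\Phi_1-\Phi_0\|_2^2+S(\Phi)=\int_0^1\E\|v_t(Y,X_t)\|^2\d t=\E\|X'-Z^+\|^2-L_\alpha(v).
\]
Both couplings have the same marginals, so this is the asserted identity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
\emph{Step 1: marginals.} Given $y$, $w$ and the probes, each $G\xi$ is standard normal. Hence each of the $2N$ latent points has the law $\gamma$ and is independent of $y$. The assignment only permutes the points. Therefore the triple $(y,z,x)$ picked in the fourth step of the round is a conditional coupling with $(y,x)\sim P_T$. Lemma~\ref{lem:flow} applies and gives $P_{T^+}=P_T$.

\emph{Step 2: gain from minibatch OT.} Condition on $y$, $w$ and the probes. Write $B=B_\theta(y,w)$ and $k=\max\{k_{u,v}(B),0\}\in[0,1]$. Let $I_{\mathrm{OT}}\ge0$ be the expected increase, caused by the assignment, of the mean correlation of the $N$ planar pairs.

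For $H\in\mathcal D_{u,v}$, pairing $x_G$ with $z_{HG}$ is an admissible assignment. Since $G\xi\sim\gamma$,
\[
I_{\mathrm{OT}}\ge\frac1N\sum_G\E\big\langle T(y,z(G\xi)),\sin\theta\,(H-I)G\xi\big\rangle=\sin\theta\,\langle B,H-I\rangle_F .
\]
If $k=-u^\top Bu$, the reflection $H=I-2uu^\top$ gives $\langle B,H-I\rangle_F=2k\ge k^2/4$. If $k=v^\top B^au$, we take $H=Q_s$, where $s$ is the largest integer multiple of $4\pi/N$ in $[0,k/2]$. Then
\[
\langle B,Q_s-I\rangle_F=(\cos s-1)(u^\top Bu+v^\top Bv)+2k\sin s\ge ks-s^2\ge\frac{k^2}4-\frac{16\pi^2}{N^2}.
\]
If $k=0$, we take $H=I$. Since $N\ge80$ and $m\ge2$, we have $I_{\mathrm{OT}}\ge\sin\theta\,(k^2/4-m/N)$ in all cases.

The choice of $u,v$ ensures $\kappa(B)\le k+2\|\hat B-B\|$, and hence $k^2/4\ge\kappa(B)^2/8-\|\hat B-B\|^2$. We take expectations and use \eqref{eq:mc} and $\theta/2\le\sin\theta\le\theta$ to obtain
\[
\E\,I_{\mathrm{OT}}\ge\frac\theta{16}\,\kappa_\theta(T)^2-\frac{2\theta m}N .
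\]
Half of the pairs are planar. The noise multiplies the correlation, which is at most $\sqrt m$, by $\cos\eta\ge1-\eta^2/2$. Therefore
\begin{equation}\label{eq:alpha}
\gap(\alpha)\le\gap(T)-\tfrac12\E\,I_{\mathrm{OT}}+\tfrac12\eta^2\sqrt m .
\end{equation}

\emph{Step 3: gain from flow matching.} We bound $L_\alpha(v)$ from below by a two-point argument in the spirit of \cite{ZZ}. Since $X'-Z^+=(X'-X_t)/(1-t)$, the substitution $\tau=t/(1-t)$ gives
\[
L_\alpha(v)=\int_0^\infty\E\big\|X'-h_\tau(Y,Z^++\tau X')\big\|^2\d\tau
\]
for a Borel map $h$. With probability $1/2$, the training pair is a probe, in which case $X'=T(Y,Z)$. We keep only this part of the loss.

Let $Z,Z',Z^+$ be jointly Gaussian standard vectors, independent of $Y$, with all three cross-covariances equal to $cI$, where $c=\cos\eta$. Given $(Z,Z')$, the vector $Z^+$ is Gaussian with covariance $\sigma^2I$, where
\[
\sigma^2=\frac{(1-c)(1+2c)}{1+c}\ge1-c\ge\frac{\eta^2}4 .
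\]
Put $x=T(Y,Z)$, $x'=T(Y,Z')$ and $\ell=\|x-x'\|$. By symmetry,
\[
L_\alpha(v)\ge\frac14\int_0^\infty\E\Big[\|x-h_\tau(Y,Z^++\tau x)\|^2+\|x'-h_\tau(Y,Z^++\tau x')\|^2\Big]\d\tau .
\]
Condition on $(Y,Z,Z')$. The pointwise minimum of the densities of $Z^++\tau x$ and $Z^++\tau x'$ has mass $2\Psi(\tau\ell/(2\sigma))$, where $\Psi$ is the standard normal tail function. Moreover, $\|x-p\|^2+\|x'-p\|^2\ge\ell^2/2$ for all $p\in\R^m$. Since $\int_0^\infty\Psi=(2\pi)^{-1/2}$, we conclude that
\[
L_\alpha(v)\ge\frac14\,\E\int_0^\infty\ell^2\,\Psi\Big(\frac{\tau\ell}{2\sigma}\Big)\d\tau
=\frac{\sigma\,\E\ell}{2\sqrt{2\pi}}\ge\frac\eta{11}\,\omega_\eta(T).
\]
Finally, each pair $(Z_{j\eta},Z_{(j+1)\eta})$ has the law of $(Z,Z_\eta)$. As in \cite{KKO}, the triangle inequality gives $\omega_\theta(T)\le(\theta/\eta)\,\omega_\eta(T)$. Thus $L_\alpha(v)\ge\eta^2\omega_\theta(T)/(11\theta)$. Together with \eqref{eq:alpha} and Lemma~\ref{lem:flow}, this proves the proposition.
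\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:inexact}]
We treat both at once, with $\varepsilon=0$ for the theorem. Since $P_{T_k^+}=P_{T_k}$, we have $W_{2,Y}(P_{T_{k+1}},P_{T_k})\le\|T_{k+1}-T_k^+\|_2\le\varepsilon$. This gives the claims on $P_{T_k}$.

Let $\Gamma_k=\gap(T_k)$. The ratio $\theta/\eta=q^7$ is an integer, so Proposition~\ref{prop:round} applies. Both $\theta m/N$ and $2\sqrt m\,\varepsilon$ are at most $\eta^2\sqrt m/4$. With \eqref{eq:lip}, we get
\begin{equation}\label{eq:rec}
\Gamma_{k+1}\le\Gamma_k-\frac\theta{32}\,\kappa_\theta(T_k)^2-\frac{\eta^2}{22\,\theta}\,\omega_\theta(T_k)+\eta^2\sqrt m .
\end{equation}
Suppose that $\Gamma_k\ge\delta\sqrt m$. By \eqref{eq:alt} and $\delta^2\ge4400\,\theta\sqrt m$, one of two cases occurs.
\begin{itemize}
\item If $\omega_\theta(T_k)\ge44\,\theta\sqrt m$, then $\frac{\eta^2}{22\theta}\,\omega_\theta(T_k)\ge2\eta^2\sqrt m$.
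\item If $\kappa_\theta(T_k)\ge13\,\theta^6/\sqrt m$, then $\frac\theta{32}\,\kappa_\theta(T_k)^2\ge5\theta^{13}/m\ge2\eta^2\sqrt m$, because $\eta^2=\theta^{16}$ and $\theta\le m^{-1/2}$.
\end{itemize}
In both cases, $\Gamma_{k+1}\le\Gamma_k-\eta^2\sqrt m$. Since $\Gamma_0\le2\sqrt m$, there is an index $k_0\le2\eta^{-2}=2q^{16}$ with $\Gamma_{k_0}<\delta\sqrt m$. By \eqref{eq:rec}, no round increases the gap by more than $\eta^2\sqrt m$. By induction, $\Gamma_k\le(\delta+\eta^2)\sqrt m$ for all $k\ge k_0$. This proves i) and the corollary. Part ii) follows from Lemma~\ref{lem:map} and $6\sqrt2\le9$.

For iii), let $\alpha_k$ be the training coupling built from $T_k$. Proposition~\ref{prop:round} gives $\gap(\alpha_k)\le(\delta+\frac32\eta^2)\sqrt m\le2\delta\sqrt m$. By Lemma~\ref{lem:flow}, $S(\Phi^k)\le2\gap(\alpha_k)\le4\delta\sqrt m$. Moreover, $E_k(Y,Z^+)=\E[X'\mid Y,Z^+]$ for $(Y,Z^+,X')\sim\alpha_k$. Jensen's inequality and Lemma~\ref{lem:map} yield
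\[
\|E_k-T^*\|_1\le\E\|X'-T^*(Y,Z^+)\|\le9\sqrt{\delta m}.
\]
The bound on $W_{1,Y}$ follows because $E_k(y,Z)$ and $T^*(y,Z)$ couple the two conditional laws for each $y$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{AHT} S.~Angenent, S.~Haker, and A.~Tannenbaum. Minimizing flows for the Monge--Kantorovich problem. \emph{SIAM J. Math. Anal.}, 35, 2003.
\bibitem{Baptista} R.~Baptista, A.-A. Pooladian, M.~Brennan, Y.~Marzouk, and J.~Niles-Weed. Conditional simulation via entropic optimal transport: Toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154, 2024.
\bibitem{BDN} S.~Bo\"it\'e, J.~Delon, and K.~Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
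\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{CD} L.~Caravenna and S.~Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. \emph{J. Funct. Anal.}, 258, 2010.
\bibitem{CGN} A.~Chambolle, M.~Goldman, and M.~Novaga. Representation, relaxation and convexity for variational problems in Wiener spaces. \emph{J. Math. Pures Appl.}, 99, 2013.
\bibitem{CH} A.~Chambolle and J.~Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
\bibitem{CHSW} J.~Chemseddine, P.~Hagemann, G.~Steidl, and C.~Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. \emph{J. Mach. Learn. Res.}, 26, 2025.
\bibitem{Cheng} H.~K. Cheng and A.~Schwing. The curse of conditions: Analyzing and improving optimal transport for conditional flow-based generation. arXiv:2503.10636, 2025.
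\bibitem{Ciosmak} K.~J. Ciosmak. Leaves decompositions in Euclidean spaces. \emph{J. Math. Pures Appl.}, 154, 2021.
\bibitem{CLP} G.~Conforti, D.~Lacker, and S.~Pal. Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598, 2023.
\bibitem{DSB} V.~De~Bortoli, J.~Thornton, J.~Heng, and A.~Doucet. Diffusion Schr\"odinger bridge with applications to score-based generative modeling. \emph{NeurIPS}, 2021.
\bibitem{Fathi} M.~Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019.
\bibitem{FP} R.~Ferreira Pinto~Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. \emph{FOCS}, 2024.
\bibitem{HCD} J.~Hertrich, A.~Chambolle, and J.~Delon. On the relation between rectified flows and optimal transport. \emph{NeurIPS}, 2025.
\bibitem{Jeon} J.~Jeon. Sharp error asymptotics for expected batch optimal transport plans: The semidiscrete case. arXiv:2612.01230, 2026.
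\bibitem{Kerrigan} G.~Kerrigan, G.~Migliorini, and P.~Smyth. Dynamic conditional optimal transport through simulation-free flows. \emph{NeurIPS}, 2024.
\bibitem{KKO} G.~Kindler, N.~Kirshner, and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. \emph{Israel J. Math.}, 225, 2018.
\bibitem{Klartag14} B.~Klartag. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2014.
\bibitem{Klartag17} B.~Klartag. Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.}, 249, 2017.
\bibitem{Lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{Liu} Q.~Liu. Rectified flow: A marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
\bibitem{LGL} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
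\bibitem{Park} S.~Park, K.-S. Moon, and H.~Kim. Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490, 2026.
\bibitem{Pooladian} A.-A. Pooladian, H.~Ben-Hamu, C.~Domingo-Enrich, B.~Amos, Y.~Lipman, and R.~T.~Q. Chen. Multisample flow matching: Straightening flows with minibatch couplings. \emph{ICML}, 2023.
\bibitem{Ruan} Y.~Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
\bibitem{Tong} A.~Tong, K.~Fatras, N.~Malkin, G.~Huguet, Y.~Zhang, J.~Rector-Brooks, G.~Wolf, and Y.~Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{UC} T.~Uscidda and M.~Cuturi. The Monge gap: A regularizer to learn all transport maps. \emph{ICML}, 2023.
\bibitem{ZZ} J.~Ziv and M.~Zakai. Some lower bounds on signal parameter estimation. \emph{IEEE Trans. Inform. Theory}, 15, 1969.
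\end{thebibliography}

\end{document}
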